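# SEPARATING ENDOGENOUS FROM EXOGENOUS SOCIAL EFFECTS WHEN THE NETWORK CANNOT BE RECOVERED

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long a panel must be to separate endogenous from exogenous social effects when the network is unobserved. There are $N$ agents, $T$ periods, and i.i.d. covariates and errors. The network has bounded centralities and effective degree at most $d$, where $40\le d\le N^{1/10}$. The two effects can be estimated consistently, uniformly over such networks and over compact sets of nondegenerate parameters, if and only if $T/(d\log N)\to\infty$. Finding the links takes at least of the order of $d^2\log N$ periods. The effects can therefore be estimated in panels where every method finds a vanishing fraction of the links. Sufficiency follows from confidence sets which are based on convex programs, need four moments, adapt to the degree and are robust to identification. Necessity follows from a finite-sample reflection problem: a population with a social multiplier can be indistinguishable from one with none.

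Keywords: Peer effects, unknown network, panels, reflection problem, minimax lower bounds, convex programming, confidence sets.

## 1. Introduction

A panel records an outcome $y_{i,t}$ and a covariate $z_{i,t}$ for agents $i=1,\dots,N$ in periods $t=1,\dots,T$. The outcomes solve the linear-in-means system of Manski (1993) and Bramoullé, Djebbari and Fortin (2009),

$$y_{i,t}=\alpha_i+\beta\sum_jW_{ij}y_{j,t}+\gamma\sum_jW_{ij}z_{j,t}+\eta z_{i,t}+\epsilon_{i,t},\qquad|\beta|<1,\tag{1.1}$$

$$W_{ij}\ge0,\qquad W_{ii}=0,\qquad\sum_jW_{ij}=1,\tag{1.2}$$

$$(z_{i,t}),(\epsilon_{i,t})\text{ are independent i.i.d. arrays},\quad\operatorname{Var}z_{i,t}=1,\quad\mathbb E\epsilon_{i,t}=0,\quad\operatorname{Var}\epsilon_{i,t}=\sigma^2>0.\tag{1.3}$$

The fixed effects $\alpha_i$ are unrestricted and the network $W$ is unknown. The covariate can be thought of as a randomized treatment. The parameter of interest is $\theta=(\beta,\gamma,\eta,\sigma^2)$. Only the endogenous effect $\beta$ creates a social multiplier, so the main task is to tell it from the exogenous effect $\gamma$.

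Gautier (2015) proposes to estimate all links jointly under sparsity and to obtain the social effects as row sums. He points out that long panels are rare and that a network is unlikely to stay fixed for long. Two questions follow. How many periods do the social effects require? Must one be able to estimate the network?

The answers depend on the *effective degree*

$$d(W)=N\Big/\sum_{i,j}W_{ij}^2 .$$

It is at most the harmonic mean of the numbers of peers, with equality when each agent weights her peers equally. It can be small even if every off-diagonal weight is positive. For networks with $d(W)\le d$, Theorem 5.2 shows that

$$(\beta,\gamma)\text{ is uniformly consistently estimable}\iff\frac{T}{d\log N}\to\infty.\tag{1.4}$$

Proposition 5.3 shows that, for random networks of growing degree $d$, almost no link can be found when $T=o(d^2\log N)$. So the answer to the second question is no.

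The upper bound exploits two features that Gautier (2015) imposes but does not use for identification: the sign and row-sum restrictions, and i.i.d. errors. Together they identify $(\theta,W)$ for every network as soon as $\gamma+\beta\eta\ne0$. They do so stably in a norm which is too weak to see individual links. The lower bound rests on two groups, one with $\beta=0$ and one with $\beta>0$, in which a random pair of agents has exactly the same law.

The closest work estimates the links. The model of Gautier (2015) allows for controls, general covariates and separate weights for the two effects, and its rates depend on sensitivity constants whose positivity is assumed. Manresa (2016) has no endogenous effect. De Paula, Rasul and Souza (2025) study identification for fixed $N$. They leave the error covariances free and require the diagonal of $W^2$ to be nonconstant.

Other papers avoid the links. Lewbel, Qu and Tang (2023) use many groups with known membership. Jung and Liu (2023) and Boot and Juodis (2026) test for the absence of peer effects, the latter with fixed $T$, but do not separate the two effects. With observed groups or networks, variance restrictions are used by Graham (2008) and Rose (2017), and Hayes and Levin (2024) relate precision to $\sum W_{ij}^2$. To our knowledge neither direction of (1.4) was known.

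Several tools are borrowed. Estimation through a set of approximate moment constraints follows Gautier and Tsybakov (2011) and Gautier (2015). We also use medians of means (see Lugosi and Mendelson (2019)), unbiased estimation of quadratic traces (Chen, Zhang and Zhong (2010)) and the block decomposition of Candès and Tao (2007). The lower bound combines Lindeberg's replacement method, the "blanket" idea of Balle et al. (2019) and a matrix of Paley (1933). Orthogonal expansions for shuffled samples appear in Bai and Hsing (2005) and Han and Niles-Weed (2024).

## 2. Identification without sparsity

Write $A=I-\beta W$, $K=WA^{-1}$ and $\rho=\gamma+\beta\eta$. For $t\le n=\lfloor T/2\rfloor$, let $\dot y_t=(y_{2t}-y_{2t-1})/\sqrt2\in\mathbb R^N$ and define $\dot z_t$ likewise. The pairs $(\dot y_t,\dot z_t)$ are i.i.d. and centered, with

$$\Pi=\mathbb E[\dot y_t\dot z_t^\top]=\eta I+\rho K,\qquad V=\mathbb E[\dot y_t\dot y_t^\top]=\Pi\Pi^\top+\sigma^2A^{-1}A^{-\top}.$$

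Let $m=\mathbf 1^\top\Pi\mathbf 1/N$ and

$$F_\theta(\Pi,V)=\rho^2(V-\Pi\Pi^\top)-\sigma^2(\beta\Pi+\gamma I)(\beta\Pi+\gamma I)^\top.$$

Since $\beta\Pi+\gamma I=\rho A^{-1}$, the model implies

$$(I-\beta W)\Pi=\eta I+\gamma W,\qquad(1-\beta)m=\eta+\gamma,\qquad F_\theta(\Pi,V)=0.\tag{2.1}$$

**Theorem 2.1.** *If $\rho\ne0$, no other pair $(\theta',W')$ satisfying (1.1)–(1.3) yields the same $(\Pi,V)$.*

No link needs to be absent, and groups of equal size are allowed.

**Remark 2.1.** It matters that the two effects share their weights, and not only their zeros. Take groups of three, normal errors, and matrices of endogenous and exogenous effects $b_1S+b_2S^2$ and $g_1S+g_2S^2$. Here $S$ is the cyclic shift, all coefficients are positive, $b_1+b_2<1$ and $b_1\ne b_2$. Multiply the system by the rotation $\exp(\phi(S-S^2))$, and divide by the new coefficient on the own outcome, $\zeta=1+\phi(b_1-b_2)+O(\phi^2)$. For small $\phi$ this gives an observationally equivalent system with the same zeros and signs, in which $1-b_1-b_2$ is divided by $\zeta$.

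## 3. Notations

For $N\times N$ matrices, set

$$\tau(X)=\operatorname{tr}(X)/N,\qquad\langle X,Y\rangle=\tau(XY^\top),\qquad\|X\|^2=\langle X,X\rangle,\qquad X^\circ=X-\tau(X)I.$$

Thus $\|W\|^2=1/d(W)$. Let $\|X\|_{\rm s}$ be the largest $\ell_1$ norm of a row or column. This norm is submultiplicative and dominates the operator norm. Write $\pi=\tau(\Pi)$ and $P=\Pi^\circ$.

For each set of $k$ coordinates, fix a $1/4$-net of the corresponding unit sphere with at most $9^k$ points. Let $\mathcal U_k$ be the union of these nets, and let

$$|X|_k=\max_{u,v\in\mathcal U_k}|u^\top Xv|.$$

For $L\ge2$, define

$$\Theta_L=\{\theta:\ |\beta|\le1-1/L,\ \ |\gamma|,|\eta|\le L,\ \ 1/L\le\sigma^2\le L\}.$$

Let $\mathcal P_L$ be the class of models (1.1)–(1.3) in which $\theta\in\Theta_L$, the centered fourth moments of $z_{i,t}$ and $\epsilon_{i,t}$ are at most $3L^2$, and

$$\|W\|_{\rm s}\le L,\qquad\|A^{-1}\|_{\rm s}\le L.$$

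These bounds on centrality are standard in spatial econometrics (see Lee (2004)). Let $\mathcal P_L(d)$ be the subclass where $|\rho|\ge1/L$ and $d(W)\le d$.

Throughout, $N\ge3$. The letters $c,C$ denote positive constants which may change between occurrences. They depend at most on $L$ and on a level $\alpha\in(0,1)$, as do the constants in $O(\cdot)$. The *Gaussian model* is the case where $\alpha_i=0$ and the covariates and errors are centered normal.

## 4. Inference by convex programming

**4.1. Estimator.** Set $r_k=C_0\sqrt{k\log N/T}$. Call an integer $k$ *admissible* if $1\le k\le N$ and $r_k\le1$.

For $u,v\in\mathcal U_k$, let $\widehat\Pi(u,v)$ be the median of the averages of $(u^\top\dot y_t)(v^\top\dot z_t)$ over

$$B_k=\lceil8\log(4N^2(9N)^{2k}/\alpha)\rceil$$

disjoint blocks of $\lfloor n/B_k\rfloor$ periods. Define $\widehat V(u,v)$ in the same way from $(u^\top\dot y_t)(v^\top\dot y_t)$.

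Let $\widehat\Pi_1,\widehat V_1$ be the sample versions of $\Pi,V$ based on $t\le n/2$, and let $\widehat\Pi_2$ be based on $t>n/2$. Put $\widehat m=\mathbf 1^\top\widehat\Pi_1\mathbf 1/N$. The three numbers

$$a_1=\langle\Pi,P\rangle,\qquad a_2=\langle\Pi^\top,P\rangle,\qquad a_3=\langle V,P\rangle$$

have the unbiased estimators

$$\widehat a_1=\langle\widehat\Pi_1,\widehat\Pi_2^\circ\rangle,\qquad\widehat a_2=\langle\widehat\Pi_1^\top,\widehat\Pi_2^\circ\rangle,\qquad\widehat a_3=\langle\widehat V_1,\widehat\Pi_2^\circ\rangle.$$

Put $\widehat h_k^2=\widehat a_1+2/k$. The first stage finds any pair $(\widetilde\Pi,\widetilde V)$ such that

$$\begin{gathered}|u^\top\widetilde\Pi v-\widehat\Pi(u,v)|\le r_k,\quad|u^\top\widetilde Vv-\widehat V(u,v)|\le r_k\quad\text{for all }u,v\in\mathcal U_k,\\ \|\widetilde\Pi\|_{\rm s}\le2L^3,\qquad\|\widetilde\Pi^\circ\|^2\le\widehat h_k^2.\end{gathered}\tag{4.1}$$

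The second stage uses (2.1) and one scalar moment, $\psi(\theta')=\langle F_{\theta'}(\Pi,V),P\rangle$. Expanding, with $\rho'=\gamma'+\beta'\eta'$,

$$\psi(\theta')=\rho'^2a_3-\big[\rho'^2\pi+\sigma'^2\beta'(\beta'\pi+\gamma')\big](a_1+a_2)-(\rho'^2+\sigma'^2\beta'^2)\langle PP^\top,P\rangle.\tag{4.2}$$

Define $\widehat\psi$ by substituting $\widehat a_j$, $\tau(\widetilde\Pi)$ and $\widetilde\Pi^\circ$ for $a_j$, $\pi$ and $P$.

**Definition 4.1.** *The set $\widehat{\mathcal I}_k$ consists of the $\theta'\in\Theta_L$ for which some $W'$ satisfies (1.2) and*

$$\begin{gathered}\|W'\|_{\rm s}\le L,\qquad\rho'^2\|W'\|^2\le C_1\widehat h_k^2,\qquad|(I-\beta'W')\widetilde\Pi-\eta'I-\gamma'W'|_k\le C_1r_k,\\ |(1-\beta')\widehat m-\eta'-\gamma'|\le C_1r_k,\qquad|F_{\theta'}(\widetilde\Pi,\widetilde V)|_k\le C_1r_k,\qquad|\widehat\psi(\theta')|\le C_1r_k\widehat h_k^2.\end{gathered}\tag{4.3}$$

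*It is empty if (4.1) is infeasible. The set $\widehat{\mathcal I}$ is the intersection of $\Theta_L$ and of all $\widehat{\mathcal I}_k$ with $k$ admissible. The estimator is any point of $\widehat{\mathcal I}$, and is arbitrary if this set is empty.*

The matrix $\widetilde\Pi$ may miss almost every link. The missed links contribute to the quadratic traces $a_j$, which is why these are estimated directly. They contribute little to traces of order three and higher.

**4.2. Sensitivity of the moment conditions.** The following deterministic bound takes the place of an assumption on sensitivities.

**Proposition 4.1.** *Take a model in $\mathcal P_L$ with $|\rho|\ge1/L$. Let $1\le k\le N$, $h^2=1/d(W)+1/k$ and $r\ge0$. Let $\theta'\in\Theta_L$, and let $W'$ satisfy (1.2), $\|W'\|_{\rm s}\le L$ and $|\rho'|\,\|W'\|\le C_2h$. Suppose that*

$$\begin{gathered}|(I-\beta'W')\Pi-\eta'I-\gamma'W'|_k\le r,\qquad|(1-\beta')m-\eta'-\gamma'|\le r,\\ |F_{\theta'}(\Pi,V)|_k\le r,\qquad|\psi(\theta')|\le rh^2.\end{gathered}\tag{4.4}$$

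*Then $|\theta'-\theta|\le Cr(1+d(W)/k)$, where $C$ depends only on $L$ and $C_2$.*

**4.3. Choice of $r_k$.** Let $\mathcal G$ be the event that, for all admissible $k$, all $u,v\in\mathcal U_k$ and $j=1,2,3$,

$$|\widehat\Pi(u,v)-u^\top\Pi v|,\ \ |\widehat V(u,v)-u^\top Vv|,\ \ |\widehat m-m|\ \le r_k,\qquad|\widehat a_j-a_j|\le r_k/k.$$

**Proposition 4.2.** *There is $C_0=C_0(L,\alpha)$ such that $B_k\le n$ for all admissible $k$ and $\mathbb P(\mathcal G)\ge1-\alpha/\log N$ throughout $\mathcal P_L$.*

**4.4. Confidence sets and rates of convergence.**

**Theorem 4.1.** *There is $C_1=C_1(L)$ such that, for every model in $\mathcal P_L$, the following hold on $\mathcal G$.*

*(i) For admissible $k$, the set $\widehat{\mathcal I}_k$ contains every point of $\Theta_L$ within distance $r_k/k$ of $\theta$. In particular $\theta\in\widehat{\mathcal I}$.*

*(ii) If $|\rho|\ge1/L$, then for admissible $k$*

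$$\sup_{\theta'\in\widehat{\mathcal I}_k}|\theta'-\theta|\le C\Big(1+\frac{d(W)}k\Big)\sqrt{\frac{k\log N}T}.\tag{4.5}$$

*(iii) If $|\rho|\ge1/L$, then*

$$\sup_{\theta'\in\widehat{\mathcal I}}|\theta'-\theta|\le C\sqrt{\frac{d(W)\log N}T}.\tag{4.6}$$

Coverage holds even when $\rho=0$, and the procedure does not use $d(W)$.

The problem (4.1) is convex, and so is (4.3) for fixed $(\beta',\gamma',\eta')$. By (i), a point of $\widehat{\mathcal I}_k$ can be found on a three-dimensional grid. The programs have $N^{O(k)}$ constraints, and for $k\le d(W)$ they are consistent when $T\gg d(W)^2\log N/k$. A similar trade-off arises in sparse principal components (Ding et al. (2024)). For $k=1$ the two quadratic constraints follow, up to constants, from the bounds on $\|\cdot\|_{\rm s}$. They can then be dropped, which leaves linear programs.

**4.5. Networks with little clustering.** Let $\operatorname{cl}(W)=\|WW^\top\|/\|W\|$. This index is small when degrees are large and sets of peers overlap little. In that case there is a closed-form estimator, and $T\gg d$ suffices.

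**Proposition 4.3.** *Let $\widehat\pi=\tau(\widehat\Pi_1)$. Along any sequence in $\mathcal P_L(d)$ with $\operatorname{cl}(W)+d/T\to0$,*

$$\frac{\widehat m-\widehat\pi}{\tau(\widehat V_1)-\widehat\pi^2}\Big(\frac{\widehat a_3}{\widehat a_1+\widehat a_2}-\widehat\pi\Big)=\frac\beta{1-\beta}+O_P\Big(\operatorname{cl}(W)+\frac dT+\frac1{\sqrt T}\Big).$$

## 5. Short panels

In Sections 5.1 and 5.2, and in their proofs, the constants $c,C$ are absolute.

**5.1. Preliminaries.** The first result shows that pairs of agents do not reveal the social multiplier. Unequal popularity under $\beta=0$ can reproduce exactly the covariances that the multiplier creates.

**Proposition 5.1.** *For every prime $q\ge5$ and $0<\omega\le c$, there are pairs $(\theta_0,W_0)$ and $(\theta_1,W_1)$ on $4q$ agents such that:*

*(i) all off-diagonal weights lie in $[c/q,C/q]$;*

*(ii) $\beta_0=0$, $c\omega\le\beta_1\le C\omega$, $c\sqrt\omega\le\rho_j\le C\sqrt\omega$ and $|\eta_j|+|\sigma_j^2-1|\le C\sqrt\omega/q$ for $j=0,1$;*

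*(iii) in the Gaussian model, for every $T$, the data of a uniformly drawn ordered pair of distinct agents have the same law under both.*

The second result shows that, when the panel is short and the groups are unknown, only pairs matter. Let $\mathcal S$ denote averaging of a measure over all relabelings of its agents.

**Proposition 5.2.** *Divide $N$ agents into $M$ groups with sizes in $[b/2,b]$, where $4\le b\le N^{1/10}$. For $j=0,1$, let $G_l^j$ be the law of $T$ independent copies of a centered normal vector with two coordinates per member of group $l$. Suppose that its covariance matrix differs from the identity by at most $a/b$ in every entry. Suppose that, in all groups but at most one, a uniformly drawn ordered pair of distinct members has the same law under $G_l^0$ and $G_l^1$. If $a\le c$ and $Ta^2\le cb\log N$, then*

$$\operatorname{TV}\Big(\mathcal S\bigotimes_lG_l^0,\ \mathcal S\bigotimes_lG_l^1\Big)\le CN^{-1/20}.$$

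**5.2. The reflection problem and the threshold.**

**Theorem 5.1.** *Let $40\le d\le N^{1/10}$, $0<\omega\le c$ and $T\le c\,\omega^{-1}d\log N$. There are two mixtures of Gaussian models in $\mathcal P_{C/\sqrt\omega}(d)$, in which every agent has at most $d$ peers, such that $\beta=0$ in the first and $\beta\ge c\omega$ in the second. The two laws of the data are within total variation distance $CN^{-1/20}$.*

Thus a test of $\beta=0$ which is valid over this class has power at most its level plus $CN^{-1/20}$ against some model with $\beta\ge c\omega$.

**Theorem 5.2.** *Let $N\to\infty$, and let $T$ and $d$ depend on $N$ with $40\le d\le N^{1/10}$. The following are equivalent:*

*(i) $T/(d\log N)\to\infty$;*

*(ii) for every $L$, some estimator of $(\beta,\gamma)$ is consistent uniformly over $\mathcal P_L(d)$.*

**5.3. Recovery of the adjacency matrix.** Let $N=(d+1)p$ with $p\ge2$, and divide the agents into $d+1$ sets of size $p$. For each ordered pair of distinct sets, draw an independent uniform bijection. Link each agent to her $d$ images, with weights $1/d$. Then $W$ is doubly stochastic and $d(W)=d$, so Theorem 4.1 applies. The next bound is of a type known for Gaussian graphical models (Wang, Wainwright and Ramchandran (2010)).

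**Proposition 5.3.** *Consider the Gaussian model with this random network and known $\theta\in\Theta_L$. For any procedure that lists $Nd$ ordered pairs, the expected fraction of them which are links is at most $C(1+T/d^2)/\log p$. Moreover $\mathbb E[\operatorname{cl}(W)^2]\le C(1/d+d/N)$.*

Suppose that $|\rho|\ge1/L$, $d\le N^{1/10}$ and $d\log N\ll T\ll d^2\log N$. Then the confidence set $\widehat{\mathcal I}$ shrinks to $\theta$, while every procedure finds a vanishing fraction of the links. On these networks the estimator of Proposition 4.3 is consistent as well.

**5.4. Discussion.** The order $d\log N$ of the threshold is exact. We do not claim that the rate (4.6) is optimal above it. Nor do we show that polynomial-time methods need the $d^2\log N$ periods used by the linear programs. The upper bound relies on (1.3), so it excludes time-varying correlated effects, and its tuning constants depend on $L$. The lower bounds carry over to any larger model.

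## 6. Appendix

**Lemma 6.1.** *Let $[Y]=\|Y\|+\|Y\|_{\rm s}/\sqrt k$. Then $|X|_k\le\|X\|_{\rm s}$, $|X_{ij}|\le2|X|_k$, and*

$$|YXZ|_k\le8\|Y\|_{\rm s}|X|_k\|Z\|_{\rm s},\qquad|\tau(YXZ)|\le2|X|_k[Y][Z].$$

**Proof.** The first bound follows from the operator norm. By the usual net argument, every $k\times k$ submatrix of $X$ has operator norm at most $2|X|_k$, which gives the second.

Let $|u|_*=|u|_2+|u|_1/\sqrt k$. Sort the coordinates of $u$ by decreasing absolute value and cut them into blocks of length $k$. The $\ell_2$ norm of each block after the first is at most $k^{-1/2}$ times the $\ell_1$ norm of the preceding one. So the $\ell_2$ norms of the blocks sum to at most $|u|_*$, and

$$|u^\top Xv|\le2|X|_k|u|_*|v|_*\quad\text{for all }u,v.$$

For $u\in\mathcal U_k$ one has $|Zu|_*\le2\|Z\|_{\rm s}$, which gives the third bound. For the last, apply the display to row $i$ of $Y$ and column $i$ of $Z$, average over $i$, and use the Cauchy–Schwarz and Minkowski inequalities. □

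**Proof of Proposition 4.1.** Since $\Theta_L$ is bounded, we may assume that $r$ is below a small constant. Changing the sign of the covariate, we may assume $\rho>0$. Write $H=\|W\|^2$, $A'=I-\beta'W'$ and

$$\delta=\eta-\eta',\qquad g=\gamma+\beta\eta',\qquad g'=\gamma'+\beta'\eta,\qquad\chi=\beta'\gamma-\beta\gamma'.$$

Direct expansion gives

$$g=\rho-\beta\delta,\qquad g'=\rho'+\beta'\delta,\qquad\chi=\beta'\rho-\beta g',\qquad gg'=\rho\rho'+\chi\delta.\tag{6.1}$$

Since $\Pi A=\eta I+\gamma W$,

$$E:=(A'\Pi-\eta'I-\gamma'W')A=\delta I+gW-g'W'-\chi W'W.$$

By (4.4) and Lemma 6.1, $|E|_k=O(r)$. The row sums of $E$ equal $(1-\beta)((1-\beta')m-\eta'-\gamma')$. Taking the trace and the row sums, with $w=\tau(W'W)\in[0,1]$,

$$\delta=\chi w+O(r),\qquad\delta+g-g'-\chi=O(r).\tag{6.2}$$

*Step 1: $\rho',g,g'\ge c$.* One has $m-\pi=\rho\varphi$, where

$$\varphi=\frac1{1-\beta}-\tau(K)=\frac1N\sum_x\frac{1-x}{(1-\beta)(1-\beta x)}$$

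and $x$ runs over the eigenvalues of $W$. As $|x|\le1$,

$$\operatorname{Re}[(1-x)(1-\beta\bar x)]=(1-\beta)\operatorname{Re}(1-x)+\beta|1-x|^2\ge\tfrac12(1+\beta)|1-x|^2.$$

The eigenvalues sum to zero, so $|1-x|^2$ averages to at least one. Hence $1/(16L)\le\varphi\le2L$. The same bounds hold for the quantity $\varphi'$ attached to $(\beta',W')$.

The rows of $A'^{-1}$ have $\ell_1$ norm at most $L$. So by (4.4), the matrix $A'^{-1}(\eta'I+\gamma'W')$ has the same entries and row sums as $\Pi$ up to $O(r)$. Therefore $\rho'\varphi'=\rho\varphi+O(r)$, and $\rho'\ge c$.

By (6.1) and (6.2), $gg'=\rho\rho'+\chi^2w+O(r)\ge c$. Suppose $g'<0$. Then $-\beta'\delta=\rho'+|g'|$, so $|\delta|\ge\rho'+|g'|$ and $\delta,\beta'$ have opposite signs. By (6.2), $\chi$ has the sign of $\delta$ and $|\chi|>|g'|$. But in $\chi=\beta'\rho-\beta g'$ the first term has the sign opposite to $\chi$, so $|\chi|\le|g'|$. This is a contradiction. Since $g,g'$ are bounded, both are at least $c$.

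*Step 2: the covariance restriction.* Let $F=F_{\theta'}(\Pi,V)$. Since $A(\beta'\Pi+\gamma'I)=g'I+\chi W$,

$$D:=-AFA^\top/\sigma'^2=sI+g'\chi(W+W^\top)+\chi^2WW^\top,\qquad s=g'^2-\rho'^2\sigma^2/\sigma'^2.$$

One has $|D|_k=O(r)$, so taking the trace gives

$$s=-\chi^2H+O(r).\tag{6.3}$$

From $K=W+\beta WK$ we get $\tau(K)=\beta\tau(WK)=O(H)$. Using also $P=\rho K^\circ$,

$$A^\top WA=P/\rho+\tau(K)I-\beta(WK+W^2+W^\top WA).$$

Multiply by $F$ and apply $\tau$. The first term gives $\psi(\theta')/\rho$ and the second gives $O(rH)$. The others give $O(rh^2)$ by Lemma 6.1, because $[W]$, $[K]$ and $[WA]$ are $O(h)$. Hence

$$\tau(WD)=O(rh^2).\tag{6.4}$$

*Step 3: $|\chi|H=O(rh^2)$.* One has

$$\tau(WD)=g'\chi\big(\tau(W^2)+H\big)+\chi^2\tau(W^2W^\top).$$

If $\chi\ge0$, this is at least $g'\chi H$ because $W$ is nonnegative, and the claim follows from (6.4).

Let $\chi<0$. By Step 1, $[W']=O(h)$. So $w=O(h^2)$, and Lemma 6.1 and (6.4) give

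$$\tau\big(W(gI-\chi W')D\big)=O(rh^2).$$

Now $D=sI+g'\chi W+\chi(g'I+\chi W)W^\top$, and (6.1) gives

$$(gI-\chi W')(g'I+\chi W)=\rho\rho'I+\chi E.$$

The last trace therefore equals

$$\chi\Big[\rho\rho'H+gg'\tau(W^2)+g'|\chi|\tau(WW'W)-sw\Big]+\chi^2\tau(WEW^\top).$$

The final term is $O(rh^2)$. By (6.3) and the nonnegativity of $W$ and $W'$, the bracket is at least $\rho\rho'H-Crh^2$. The claim follows.

*Step 4.* Let $e=rh^2/H=r(1+d(W)/k)$, so that $\chi=O(e)$. By (6.2), $\delta$ and $g-g'$ are $O(e)$. By (6.1), $g'-\rho$ and $\rho'-\rho$ are $O(e)$, and $\chi=(\beta'-\beta)\rho+O(e)$. Thus $\beta'-\beta=O(e)$, and then $\gamma'-\gamma=O(e)$. Finally $s=O(e)$ by (6.3), which gives $\sigma'^2-\sigma^2=O(e)$. □

**Proof of Theorem 2.1.** The preceding proof is deterministic and uses no moment bound. Apply it with $r=0$, $k=1$ and $L,C_2$ large enough for both pairs. This gives $\theta'=\theta$, and then $0=E=\rho(W-W')$. □

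**Proof of Proposition 4.2.** Assume that some $k$ is admissible, as otherwise there is nothing to prove. For admissible $k$ and large $C_0$ one has $B_k\le Ck\log N\le CT/C_0^2\le n$.

The vector $\xi=(\dot z_t,\dot\epsilon_t)$ has independent centered coordinates with bounded fourth moments. So $\operatorname{Var}(\xi^\top Q\xi)\le C\sum Q_{ij}^2$ for every $Q$. Since $\dot y_t=\Pi\dot z_t+A^{-1}\dot\epsilon_t$,

$$\operatorname{Var}(\dot y_t^\top Z\dot z_t)+\operatorname{Var}(\dot y_t^\top Z\dot y_t)\le CN\|Z\|^2\quad\text{for all }Z.\tag{6.5}$$

Take $Z=uv^\top$. By Chebyshev's inequality, for large $C_0$, each block average is within $r_k$ of its mean with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-B_k/8}$. Since $|\mathcal U_k|\le(9N)^k$, the failure probabilities sum to at most $\alpha/(2N)$. Taking $Z=\mathbf 1\mathbf 1^\top/N$ gives $\operatorname{Var}\widehat m\le C/T$.

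Each $\widehat a_j$ has the form $\langle X,Y^\circ\rangle$ with $X,Y$ independent, and

$$\widehat a_j-a_j=\langle X-\mathbb EX,Y^\circ\rangle+\langle(\mathbb EX)^\circ,Y-\mathbb EY\rangle.$$

The expansion

$$V=(\eta^2+\sigma^2)I+(\eta\rho+\sigma^2\beta)(K+K^\top)+(\rho^2+\sigma^2\beta^2)KK^\top\tag{6.6}$$

and $P=\rho K^\circ$ show that $\|V^\circ\|+\|P\|\le C\|W\|$. By (6.5), $\mathbb E\|Y^\circ\|^2\le\|P\|^2+CN/T$. Applying (6.5) to both terms, conditionally on $Y$ for the first,

$$\mathbb E(\widehat a_j-a_j)^2\le C\Big(\frac{\|W\|^2}{NT}+\frac1{T^2}\Big).\tag{6.7}$$

The tolerance $r_k/k$ is smallest at the largest admissible $k$. This $k$ is at most $\min(N,T)$, so

$$(r_k/k)^2\ge C_0^2\log N\,\max\{1/(NT),1/T^2\}.$$

By Chebyshev's inequality, the bounds on $\widehat m$ and the $\widehat a_j$ fail with probability at most $C/(C_0^2\log N)$. This is at most $\alpha/(2\log N)$ for large $C_0$. □

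**Proof of Theorem 4.1.** Work on $\mathcal G$. Since $a_1=\|P\|^2$,

$$\|P\|^2+1/k\le\widehat h_k^2\le\|P\|^2+3/k\le Ch^2,$$

with $h$ as in Proposition 4.1. Also $\|\Pi\|_{\rm s}\le2L^3$, so $(\Pi,V)$ is feasible in (4.1). Every feasible pair satisfies $|\widetilde\Pi-\Pi|_k\le2r_k$ and $|\widetilde V-V|_k\le2r_k$. By Lemma 6.1, the first three expressions in (4.4) differ from their counterparts in (4.3) by $O(r_k)$, uniformly in $(\theta',W')$.

Next, $|\tau(\widetilde\Pi)-\pi|$ and $|\widetilde\Pi^\circ-P|_k$ are $O(r_k)$, while $[P]$ and $[\widetilde\Pi^\circ]$ are $O(\widehat h_k)$. In the cubic term of (4.2), replace the three factors one at a time and apply Lemma 6.1. Using also $|a_1+a_2|\le2\|P\|^2$ and the definition of $\mathcal G$,

$$\sup_{\Theta_L}|\widehat\psi-\psi|\le Cr_k\widehat h_k^2.$$

(i) Put $x=\tau(K)$. Then $AK^\circ=(1+\beta x)W-xI$. Since $\tau(W)=0$ and $\|W\|\le1$,

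$$\|AK^\circ\|^2\ge\big((1+\beta x)^2+x^2\big)\|W\|^2\ge\|W\|^2/2.$$

Hence $|\rho|\,\|W\|\le C\|P\|$. Let $\theta'$ be within $r_k/k$ of $\theta$, and take $W'=W$. Then $|\rho'|\,\|W\|\le C\widehat h_k$. The four expressions in (4.4) vanish at $\theta$ by (2.1) and are Lipschitz in $\theta'$, so they are $O(r_k/k)$. Thus (4.3) holds for large $C_1$.

(ii) Every point of $\widehat{\mathcal I}_k$ satisfies the assumptions of Proposition 4.1 with $r=Cr_k$.

(iii) Take $k=\lceil d(W)\rceil\le N$. If it is admissible, use (4.5). Otherwise $r_k>1$, and (4.6) holds because $\Theta_L$ is bounded. □

**Proof of Proposition 4.3.** Write $H=\|W\|^2$ and $e=\operatorname{cl}(W)$. One has $e\ge\sqrt H$, because $\|WW^\top\|\ge\tau(WW^\top)$. Also

$$\|W^2\|^2=\langle W^\top W,WW^\top\rangle\le e^2H.$$

So $K-W=\beta W^2A^{-1}$ and $KK^\top=A^{-1}WW^\top A^{-\top}$ both have norm $O(e\sqrt H)$. Since $\tau(W^2)\ge0$, eventually $a_1+a_2\ge cH$. By (6.6),

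$$a_3=(\eta+\sigma^2\beta/\rho)(a_1+a_2)+O(eH).$$

Moreover $\pi=\eta+O(H)$, $\tau(V)=\eta^2+\sigma^2+O(H)$ and $m-\eta=\rho/(1-\beta)$. The population version of the estimator is therefore $\beta/(1-\beta)+O(e)$.

By (6.5), $\widehat m$, $\widehat\pi$ and $\tau(\widehat V_1)$ have errors $O_P(T^{-1/2})$. By (6.7) and $NH\ge1$, one has $(\widehat a_j-a_j)/H=O_P(d/T+T^{-1/2})$. The result follows. □

**Proof of Proposition 5.1.** Let $J_q$ be the $q\times q$ matrix of ones and $U=J_q-I_q$. Let $Q_{xy}$ be the Legendre symbol of $x-y$ modulo $q$. This circulant matrix has zero diagonal and other entries $\pm1$. It satisfies $QJ_q=J_qQ=0$ and $QQ^\top=Q^\top Q=qI_q-J_q$ (Paley (1933)). Set

$$D=\begin{pmatrix}-U&Q\\-Q^\top&-U\end{pmatrix},\qquad\overline D=\begin{pmatrix}U&U\\U&U\end{pmatrix},\qquad\kappa=\frac{q-3}2,\qquad\nu=\frac{2(q-1)}{\kappa^2}.$$

Thus $\overline D_{ab}=|D_{ab}|$. Since $U^2=(q-2)J_q+I_q$ and $UQ=QU$,

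$$DD^\top+\kappa(D+D^\top)=2(q-1)I,\qquad\overline D^2=2J_2\otimes\big((q-2)J_q+I_q\big).\tag{6.8}$$

Let $B$ be the positive semidefinite solution of

$$2B+\omega B^2=Z:=\nu I+(1-\omega)\kappa^{-2}\overline D^2.\tag{6.9}$$

It is a polynomial in $\overline D$, so it lies in the algebra spanned by $I$, $J_2\otimes I_q$ and $J_2\otimes J_q$. Every matrix in this algebra has constant diagonal and constant row sums, and is constant on the support of $\overline D$. From $0\preceq B\preceq Z/2$, the entries of $B$, and hence of $B^2$, are $O(1/q)$. By (6.8) and (6.9), for small $\omega$,

$$\kappa B_{ab}\ge2(1-\omega)-C\omega\ge3/2.$$

Index the agents by $(a,x)\in\{1,\dots,2q\}\times\{1,-1\}$. Let $u=(1,1)^\top/\sqrt2$, $v=(1,-1)^\top/\sqrt2$ and

$$R_0=B\otimes uu^\top+\kappa^{-1}\overline D\otimes uv^\top,\qquad R_1=B\otimes uu^\top+\kappa^{-1}D\otimes vv^\top.$$

Both matrices have all entries in $[c/q,C/q]$. They share a constant diagonal $s_0$ and a constant row sum $s_1$. Let $\lambda=\sqrt{\omega(1-\omega)}$. We now build structures with $\Pi_j=\lambda R_j$.

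*Structure 0.* Take

$$\beta_0=0,\quad\eta_0=\lambda s_0,\quad\gamma_0=\lambda(s_1-s_0),\quad\sigma_0^2=1+\omega\nu,\quad W_0=\frac{R_0-s_0I}{s_1-s_0}.$$

*Structure 1.* One has

$$(I+\omega R_1)^{-1}=(I+\omega B)^{-1}\otimes uu^\top+(I+\omega D/\kappa)^{-1}\otimes vv^\top.$$

The matrices $\left(\begin{smallmatrix}X&Y\\-Y^\top&X^\top\end{smallmatrix}\right)$ with $X,Y$ circulant form an algebra which contains $I$ and $D$, and each of them has constant diagonal. So $(I+\omega R_1)^{-1}$ has constant diagonal. It also has constant row sums. By the Neumann series it equals $I-\omega R_1+O(\omega^2/q)$ entrywise. We can therefore write

$$(I+\omega R_1)^{-1}=\sigma_1^{-1}(I-\beta_1W_1),$$

where $\sigma_1=1+O(\omega/q)$, $c\omega\le\beta_1\le C\omega$, and $W_1$ satisfies (1.2) and (i). Take $\eta_1=\lambda(\sigma_1-1)/\omega$ and $\gamma_1=\lambda\beta_1/\omega$. Then $\Pi_1=\lambda R_1$ and $\rho_1=\lambda\beta_1\sigma_1/\omega$. This proves (i) and (ii).

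*Pairs.* Since $\lambda^2+\omega^2=\omega$, (6.8) and (6.9) give

$$\begin{aligned}V_1&=I+\omega(R_1+R_1^\top+R_1R_1^\top)\\&=(1+\omega\nu)I+\omega(2B+B^2-\nu I)\otimes uu^\top\\&=\sigma_0^2I+\lambda^2(B^2+\kappa^{-2}\overline D^2)\otimes uu^\top=V_0.\end{aligned}$$

The diagonals of $\Pi$ and $V$ are constant and common to the two structures. So the law of the data of $i=(a,x)$ and $i'=(b,x')$ is determined by $(\Pi_{ii'},\Pi_{i'i},V_{ii'})$. If $\overline D_{ab}=0$, this triple is the same in both structures.

If $\overline D_{ab}=1$, then $V_{ii'}$ and $B_{ab}$ do not depend on the pair, and

$$(\Pi_{ii'},\Pi_{i'i})=\tfrac\lambda2\big(B_{ab}+e/\kappa,\ B_{ab}+e'/\kappa\big).$$

Here $(e,e')=(x',x)$ in structure 0 and $(e,e')=xx'(D_{ab},D_{ba})$ in structure 1. Half of these $(a,b)$ have $D_{ab}=D_{ba}$, and the other half have $D_{ab}=-D_{ba}$. So in both structures $(e,e')$ is uniform on $\{-1,1\}^2$. This proves (iii). □

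**Proof of Proposition 5.2.** We may assume that $N$ is large. Let $\mu$ be the standard normal law on $\mathbb R^{2T}$, and let $|\nu|$ denote the total variation norm of a signed measure. Since $\mathcal S(\nu\otimes\nu')=\mathcal S(\mathcal S\nu\otimes\nu')$,

$$|\mathcal S(\nu\otimes\nu')|\le|\mathcal S\nu|\,|\nu'|.\tag{6.10}$$

Let $p_0,p_1$ be the densities of $T$ independent copies of $\mathcal N(0,S_0)$ and $\mathcal N(0,S_1)$. If $S_0,S_1$ are within a small constant of $I$ in operator norm, then for $s\in\{1,40\}$

$$\int p_0\Big(\frac{p_0}{p_1}\Big)^s=\prod_x\big[x^s(1+s-sx)\big]^{-T/2}\le\exp\Big(CT\sum_{i,j}(S_0-S_1)_{ij}^2\Big).\tag{6.11}$$

Here $x$ runs over the eigenvalues of $S_1^{-1}S_0$. The inequality holds because $s\log x+\log(1+s-sx)=O((x-1)^2)$ near $x=1$. All covariance matrices below are within $2a$ of $I$ in operator norm.

*Step 1: extraction of independent agents.* Let $G$ be one of the $G_l^j$, and let $G^-$ be its marginal on all members but the first. The covariance matrices of $G$ and $\mu\otimes G^-$ differ in at most $8b$ entries, each by at most $a/b$. Let $\ell$ be the density of $G$ with respect to $\mu\otimes G^-$. By (6.11), for small $c$,

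$$\int\ell^{-40}\,d(\mu\otimes G^-)\le\exp(CTa^2/b)\le N.$$

Put $\delta=N^{-1/20}$. Markov's inequality gives $(\mu\otimes G^-)(\ell<\delta)\le1/N$. Hence

$$G=\delta\,\mu\otimes G^-+G^\sharp,\qquad|G^\sharp|\le1-\delta+2\delta/N,\tag{6.12}$$

where $G^\sharp$ is a signed measure.

*Step 2: replacement of one group at a time.* Let $\Delta_l=G_l^0-G_l^1$. The difference of the two product laws is a telescoping sum of $M$ terms. Term $l$ is the product of $\Delta_l$ and of one of the two laws for each other group.

Expand these $M-1$ laws by (6.12). Use (6.10) to discard the factors $G^-$ and $G^\sharp$. Since $(1+4\delta/N)^M\le C$, the distance to be bounded is at most

$$C\sum_l\mathbb E\,|\mathcal S(\Delta_l\otimes\mu^{\otimes X})|,\qquad X\sim\operatorname{Binomial}(M-1,\delta).\tag{6.13}$$

Let $n_0=\delta N/(4b)$. Since $M\ge N/b$, Chernoff's bound gives $\mathbb P(X<n_0)\le e^{-n_0/4}$.

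*Step 3: one group among independent agents.* Fix a group of size $b_l$, and a value $X\ge n_0$. Let $f$ be the density of $\mathcal S\Delta_l$ with respect to $\mu^{\otimes b_l}$. It is symmetric and square integrable, so it has an orthogonal Hoeffding decomposition

$$f(x)=\sum_{J\subseteq\{1,\dots,b_l\}}f_{|J|}(x_J),$$

where $f_j$ is symmetric and integrates to zero in each argument. One has $f_0=0$. If the laws of pairs agree, then also $f_1=f_2=0$.

By (6.11), the density of any $j$ members, under either law, has squared $L^2(\mu^{\otimes j})$ norm at most

$$\exp(CTj^2a^2/b^2)\le\exp(CTja^2/b)\le N^{j/100}.$$

The function $f_j$ is an orthogonal projection of the $j$-agent marginal of $f$. So $\|f_j\|_2^2\le4N^{j/100}$.

With $n'=b_l+X$, the density of $\mathcal S(\Delta_l\otimes\mu^{\otimes X})$ is

$$\sum_j\binom{b_l}j\binom{n'}j^{-1}\sum_{J\subseteq\{1,\dots,n'\},\,|J|=j}f_j(x_J).$$

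By orthogonality its squared $L^2$ norm is

$$\sum_j\binom{b_l}j^2\binom{n'}j^{-1}\|f_j\|_2^2\le4\sum_{j:\,f_j\ne0}\zeta^j,\qquad\zeta=\frac{b^2N^{1/100}}{n_0}=4b^3N^{-0.94}\le\frac12.$$

Thus $|\mathcal S(\Delta_l\otimes\mu^{\otimes X})|\le C\zeta^{3/2}$ when the laws of pairs agree, and it is at most $C\zeta^{1/2}$ for the exceptional group. Since $M\le2N/b$, (6.13) is at most

$$C\big(b^{7/2}N^{-0.41}+b^{3/2}N^{-0.47}+Ne^{-n_0/4}\big)\le CN^{-0.06}.\qquad\square$$

**Proof of Theorem 5.1.** By Bertrand's postulate there is a prime $q\ge5$ in $(d/16,d/8]$. Put $b=8q$. Divide the agents into groups of size $4q$ and one last group with size in $[4q,8q)$.

Under hypothesis $j$, use the parameter $\theta_j$ of Proposition 5.1. Use the network $W_j$ in each ordinary group, and the complete network with equal weights in the last one. Then relabel the agents uniformly at random.

Every agent has fewer than $b\le d$ peers, and all weights are $O(1/q)$. So $\|W\|_{\rm s}\le C$ and, for small $\omega$, $\|A^{-1}\|_{\rm s}\le2$. The models therefore belong to $\mathcal P_{C/\sqrt\omega}(d)$. The entries of $K$ are $O(1/q)$, so by (6.6) those of $\Pi$ and $V-I$ are $O(\sqrt\omega/q)$. Apply Proposition 5.2 with $a=C\sqrt\omega$. □

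**Proof of Theorem 5.2.** Proposition 4.2 and Theorem 4.1 show that (i) implies (ii). If (i) fails, $T/(d\log N)$ is bounded along a subsequence. Fix $\omega$ small enough for Theorem 5.1 to apply along it, and take $L=C/\sqrt\omega$. A uniformly consistent estimator of $\beta$ would distinguish the two mixtures with vanishing error probabilities. This is impossible, because their total variation distance tends to zero. □

**Proof of Proposition 5.3.** Let $\mathbb Q$ be the law under which $W$ is drawn in the same way and the data are drawn independently of it, with $\beta=\gamma=0$. Put $S=A^{-1}A^{-\top}$, whose eigenvalues lie in $[1/4,L^2]$. Given $W$, the Kullback–Leibler divergence of the true law of the data from its law under $\mathbb Q$ is

$$\frac T2\Big(\frac{\rho^2N\|K\|^2}{\sigma^2}+\operatorname{tr}S-N-\log\det S\Big)\le CTN\big(\|K\|^2+\|S-I\|^2\big)\le\frac{CTN}d.$$

Let $X$ be the number of listed pairs which are links. Any $j$ given pairs are all links with probability at most $(e/p)^j$, because $(p-i)!/p!\le(e/p)^i$ for $i\le p$ and the bijections are independent. Hence

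$$\mathbb E_{\mathbb Q}(1+p)^X=\sum_jp^j\,\mathbb E_{\mathbb Q}\binom Xj\le(1+e)^{Nd}.$$

The variational inequality $\mathbb Ef\le\operatorname{KL}(\mathbb P,\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$, with $f=X\log(1+p)$, gives the first claim.

For the second, $(WW^\top)_{ii}=1/d$. For $i\ne j$, the number $d^2(WW^\top)_{ij}$ of common peers is zero if $i,j$ are in the same set, and is $\operatorname{Binomial}(d-1,1/p)$ otherwise. So

$$\mathbb E\|WW^\top\|^2\le d^{-2}+Nd^{-4}(d/p+d^2/p^2)\le C(d^{-2}+N^{-1}).$$

Dividing by $\|W\|^2=1/d$ ends the proof. □
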